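# Hamilton–Jacobi Equations without Gradients: Dimension-Free Monte Carlo beyond Coordinatewise Lipschitz Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Picard methods solve semilinear heat equations in polynomial time when the Lipschitz constants of the nonlinearity in the separate gradient coordinates have a bounded sum. This excludes $|\nabla u|$, the Hamiltonian of control at bounded speed. We remove the restriction for every nonlinearity $f(t,x,u,|\nabla u|)$ that is Lipschitz in its last two arguments, and for a larger class containing the previously known one. The gradient norm is written as the expected gain from selecting the better of two centered Gaussian candidates, so the algorithm never forms a gradient. For bounded measurable data, it reaches root-mean-square error $\varepsilon$ with $O(\varepsilon^{-2-\delta})$ function evaluations for every $\delta>0$, with a constant independent of the dimension $d$. The exponent $2$ cannot be lowered. Some structure is necessary, since a general convex $1$-Lipschitz Hamiltonian can require $\Omega(d)$ evaluations.

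## 1 Introduction

Stochastic control problems lead to semilinear parabolic equations with one space variable per state coordinate. A basic example is to steer a Brownian motion in $\mathbb R^d$, with a drift of Euclidean norm at most $L$, so as to maximize a terminal reward $g$. Its value solves the *viscous eikonal equation*

$$\partial_tu+\tfrac12\Delta u+L|\nabla u|=0,\qquad u(1,\cdot)=g. \tag{1}$$

Grid methods have cost exponential in $d$. A quadratic Hamiltonian can be linearized by the Cole–Hopf transform, but (1) cannot be treated this way.

Multilevel Picard (MLP) iteration [4, 9] is the main approach with proved polynomial cost for general nonlinearities. For nonlinearities that depend on the gradient $p=\nabla u$, the polynomial bounds of Hutzenthaler, Jentzen and Kruse [8] and of Neufeld, Nguyen and Wu [15] assume

$$|f(\cdot,p)-f(\cdot,p')|\le\sum_{i=1}^dL_i|p_i-p_i'|,\qquad \sum_{i=1}^dL_i\ \text{ bounded uniformly in } d. \tag{2}$$

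For $f=L|p|$ the sum is at least $Ld$. These theorems therefore cover (1) only if the speed limit shrinks like $1/d$. To our knowledge, the following question has remained open:

> *Can the viscous eikonal equation, at a fixed speed limit, be solved at a cost polynomial in $d$ and $1/\varepsilon$?*

We answer it with an idea from reward-guided diffusion. Zhu, Wang, Chen and Lu [21] replace gradient guidance by selection among centered Gaussian candidates. Two value queries produce the gradient drift on average, each candidate keeps its Gaussian law, and the error can be read from a Hermite expansion. Their method takes value functions as input. We use the same mechanism to compute the value function.

**The Hamiltonian in (1) is the expected gain from selecting the better of two centered candidates, and this scalar can be estimated with no dependence on dimension.** A multilevel recursion built on this estimate needs $O(\varepsilon^{-2-\delta})$ evaluations in every dimension (Theorem 3). Selection with the computed values also generates trajectories that attain the optimal reward up to $\varepsilon$ (Theorem 5).

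Table 1 compares the result with earlier methods. Appendix A gives the conditions behind the comparison and credits the other ingredients.

**Table 1.** Monte Carlo methods for gradient-dependent nonlinearities.

| Method | Dependence on the gradient | Covers (1) at fixed $L$? | Evaluations |
|---|---|---|---|
| Cole–Hopf | quadratic | no | $O(\varepsilon^{-2})$ for bounded data |
| MLP [8] | condition (2) | no | $\mathrm{poly}(d)\,\varepsilon^{-2-\delta}$ |
| **Centered selection** | Euclidean norm, ellipsoidal norms, or (2) | yes | $O(\varepsilon^{-2-\delta})$ for bounded data |

## 2 The Obstruction: Gradient Information Grows with Dimension

Let $Z\sim N(0,I_d)$, and write

$$P_hw(x)=\mathbb E\,w(x+\sqrt hZ),\qquad \nabla P_hw(x)=h^{-1/2}\,\mathbb E[Z\,w(x+\sqrt hZ)].$$

Standard MLP estimates gradients by averaging samples of the second expression. If $|g|\equiv1$, the average of $N$ samples of $Zg(Z)$ has mean squared error at least $(d-1)/N$. Controlling this error costs a factor $d$ at each Picard level. Since the number of levels grows with the accuracy, the resulting bound is not polynomial.

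For a general Hamiltonian, no algorithm can remove the dimension.

**Theorem 1 (General Hamiltonians need $\Omega(d)$ queries).** *For every sufficiently large $d$ there is a convex, $1$-Lipschitz function $H:\mathbb R^d\to\mathbb R$ with the following property. Consider*

$$\partial_tu+\tfrac12\Delta u+H(\nabla u)=0,\qquad u(1,\cdot)=g.$$

*Any randomized algorithm that knows $H$ and makes at most $d/40$ adaptive evaluations of $g$ estimates $u(0,0)$ with root-mean-square error at least $0.09$ for some $g:\mathbb R^d\to\{-1,1\}$.*

Appendix D gives the proof. The hard Hamiltonian tests whether the gradient points along one of exponentially many directions. Equation (1) depends only on its length, which we estimate without finding the direction.

## 3 Centered Selection with Multilevel Correction

We take the horizon to be $1$, since other horizons reduce to this one by scaling. Write $\tau=1-t$ and fix a starting point $x_0$. For a possibly randomized function $\xi(t,x,G)$, put

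$$\|\xi\|_t^2=\mathbb E|\xi(t,X,G)|^2,\qquad X\sim N(x_0,tI_d),\quad G\sim N(0,I_d).$$

Here $X$, $G$ and the internal randomness of $\xi$ are independent. We write $\|\cdot\|_\gamma$ for the $L^2$ norm under the standard Gaussian law $\gamma$.

### 3.1 Derivative-Free Hamiltonians

#### 3.1.1 Warm up: the gain from two candidates

To first order, the candidates $x\pm\sqrt hG$ change the value by $\pm\sqrt h\langle G,p\rangle$. Selecting the better one gives

$$\mathbb E[G\operatorname{sgn}\langle G,p\rangle]=\sqrt{2/\pi}\,\frac p{|p|},\qquad \mathbb E|\langle G,p\rangle|=\sqrt{2/\pi}\,|p|. \tag{3}$$

The first identity is a form of the guidance principle in [21]. The second shows that (1) needs only the scalar $\langle G,\nabla u\rangle$. We allow any statistic that can be read from a few such scalars.

**Definition (Pool statistic).** A *pool* is a random tuple $\mathbf G=(G_1,\dots,G_K)$ in which each $G_i$ has law $N(0,I_d)$. Its joint law is arbitrary and may depend measurably on $(t,x)$. A *pool statistic* is a map

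$$m(t,x,p)=\mathbb E\,\varphi\big(t,x,\mathbf G;\langle G_1,p\rangle,\dots,\langle G_K,p\rangle\big)\in\mathbb R^r,$$

where $\varphi$ is measurable, $\varphi(t,x,\mathbf G;0)=0$, and

$$|\varphi(t,x,\mathbf G;a)-\varphi(t,x,\mathbf G;a')|^2\le\frac1K\sum_{i=1}^K|a_i-a_i'|^2. \tag{4}$$

In particular, $m$ is $1$-Lipschitz in $p$ and vanishes at $p=0$. Taking $K=1$ and $\varphi=|a|$ gives $m=\sqrt{2/\pi}\,|p|$. We solve

$$\partial_tu+\tfrac12\Delta u+f\big(t,x,u,m(t,x,\nabla u)\big)=0,\qquad u(1,\cdot)=g, \tag{5}$$

in its usual mild form. With $F=f(t,x,u,m(t,x,p))$, this reads

$$u(t)=P_\tau g+\int_t^1P_{s-t}F(s)\,ds,\qquad p(t)=\nabla P_\tau g+\int_t^1\nabla P_{s-t}F(s)\,ds. \tag{6}$$

#### 3.1.2 The centered contrast

By (6), we must estimate quantities of the form $\langle G,\mathbb E[Zw(Z)]\rangle$ for a given Gaussian direction $G$. The direct estimator $\langle G,Z\rangle w(Z)$ has second moment $d$ when $|w|\equiv1$.

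We instead query $w$ at $\sqrt{1-\rho^2}\,Z\pm\rho G$. Both points are standard Gaussian, and their displacements from the common center sum to zero. Taking the difference removes all even Hermite degrees in $G$. A random choice of $\rho$ then suppresses the odd degrees above one.

For an integer $N\ge1$ and $j=1,\dots,2N$, set

$$\vartheta_j=\frac{(2j-1)\pi}{2N},\qquad \rho_j=\tfrac12\sin\vartheta_j,\qquad \pi_j=\frac1{4N^2\sin^2(\vartheta_j/2)}. \tag{7}$$

**Lemma 2 (Centered contrast).** *The numbers $\pi_j$ sum to one. Let $J\sim(\pi_j)$ and $G,Z\sim\gamma$ be independent. For $w\in L^2(\gamma)$, define*

$$C_Nw=(-1)^{J+1}N\Big[w\big(\sqrt{1-\rho_J^2}\,Z+\rho_JG\big)-w\big(\sqrt{1-\rho_J^2}\,Z-\rho_JG\big)\Big].$$

*Then, in every dimension,*

$$\|C_Nw\|_{L^2}\le2N\|w\|_\gamma,\qquad \big\|\mathbb E[C_Nw\mid G]-\langle G,\mathbb E[Zw(Z)]\rangle\big\|_{L^2}\le N2^{-N}\|w\|_\gamma.$$

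The proof is in Appendix B. The contrast uses two queries at every order $N$. A third query estimates the value itself.

> **Algorithm 1: One probe.**
>
> **Input:** $(t,x,G)$, a time $s\in(t,1]$, an order $N$, and a possibly randomized function $D$.
>
> 1. Put $h=s-t$. Draw fresh $Z\sim\gamma$ and $J\sim(\pi_j)$.
> 2. Set $X^0=x+\sqrt hZ$ and $X^\pm=x+\sqrt h\big(\sqrt{1-\rho_J^2}\,Z\pm\rho_JG\big)$.
> 3. **Return** $\Big(D(X^0),\ \sqrt{\tau/h}\,(-1)^{J+1}N\,[D(X^+)-D(X^-)]\Big)$.

### 3.2 Multilevel Picard Correction

Two mutually recursive routines, $Y_n$ and $V_n$, estimate

$$y(t,x,G)=\big(u,\ \sqrt\tau\,\langle G,p\rangle\big),\qquad v(t,x)=\big(u,\ \sqrt\tau\,m(t,x,p)\big).$$

We mark the two components of such a pair by $'$ and $''$. Given a pool at $(t,x)$ and pairs $y_1,\dots,y_K\in\mathbb R^2$, define

$$\Psi(y_1,\dots,y_K)=\Big(\frac1K\sum_iy_i',\ \ \sqrt\tau\,\varphi\big(t,x,\mathbf G;\,y_1''/\sqrt\tau,\dots,y_K''/\sqrt\tau\big)\Big).$$

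For the exact inputs $y_i=y(t,x,G_i)$, its mean over the pool is $v(t,x)$.

> **Algorithm 2: Multilevel recursion.**
>
> **Parameter:** $M=2^\kappa$, with an integer $\kappa\ge4$. Every call and every sample uses fresh randomness.
>
> **Base:** $Y_0=0$, $V_0=0$, $F_{-1}=0$. For $l\ge0$, a call to $F_l(t,x)$ calls $V_l(t,x)$ once and returns $f(t,x,V_l',V_l''/\sqrt\tau)$.
>
> **$Y_n(t,x,G)$** returns the sum of the following averages.
>
> 1. The average of $M^n$ probes of $g$, at time $1$ and of order $\kappa n$.
> 2. For each $l=0,\dots,n-1$, the average of $M^{n-l}$ *running samples* of $F_l-F_{l-1}$, of order $\kappa(n-l)$. A running sample of $D$ draws $S\in(t,1)$ with density $\varrho_t(s)=1/\big(\pi\sqrt{(s-t)(1-s)}\big)$, probes $D(S,\cdot)$ at time $S$, and divides the result by $\varrho_t(S)$.
>
> **$V_n(t,x)$** returns the sum over $l=1,\dots,n$ of the average, over $M^{n-l}$ fresh pools, of
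>
> $$\Psi\big((Y_l(t,x,G_i))_{i\le K}\big)-\Psi\big((Y_{l-1}(t,x,G_i))_{i\le K}\big).$$

The order of a contrast depends on the gap $n-l$. A difference between two high levels is already small, so it needs only a coarse contrast. This keeps the factor $2N$ in Lemma 2 from compounding through the recursion.

## 4 Approximation Error and Dimension

**Assumption 1 (Euclidean Lipschitz bound and square-integrable data).** The map $m$ is a pool statistic with pool size $K$. The functions $f$ and $g$ are measurable. The function $f(t,x,\cdot,\cdot)$ is $L$-Lipschitz on Euclidean $\mathbb R^{1+r}$, and

$$\|g\|_1\le B,\qquad \sup_{t<1}\|f(t,\cdot,0,0)\|_t\le B.$$

Here $\|g\|_1^2=\mathbb E\,g(x_0+Z)^2$, as defined in Section 3. No continuity in $t$ or $x$ is assumed. Equation (6) then has a unique solution with $\sup_t\|y\|_t<\infty$ (Lemma 7). An *oracle call* is one evaluation of $g$, $f$ or $\varphi$, or one draw of a pool.

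**Theorem 3 (Dimension-free error bound).** *Suppose Assumption 1 holds, and let $\delta,\varepsilon\in(0,1)$. There are $M$ and $n$, depending only on $\varepsilon,\delta,L,K$, such that Algorithm 2 satisfies*

$$\sup_{0\le t<1}\|V_n-v\|_t\le\varepsilon B.$$

*In particular, $\mathbb E|V_n'(0,x_0)-u(0,x_0)|^2\le\varepsilon^2B^2$. One call to $V_n$ makes at most*

$$C\,\varepsilon^{-2-\delta}$$

*oracle calls, where $C$ depends only on $\delta,L,K$. It uses at most $C(d+r)\varepsilon^{-2-\delta}$ further real operations and scalar random draws.*

The proof is in Appendix C. For bounded data, the number of queries does not depend on $d$. If $B$ grows polynomially in $d$, so does the cost of reaching absolute error $\varepsilon$.

**Optimality of the exponent.** When $f=0$, the problem is integration of a bounded measurable function, which requires order $\varepsilon^{-2}$ randomized evaluations [16]. Up to $\delta$, the nonlinear problem has the same query exponent as the linear one.

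## 5 Applications: Control Sets and Guided Trajectories

### 5.1 Hamiltonians covered by the theorem

**Corollary 4.** *Let $f(t,x,\cdot,\cdot)$ be $L$-Lipschitz on $\mathbb R^2$, and suppose $|g|\le1$ and $|f(t,x,0,0)|\le1$. The solution of*

$$\partial_tu+\tfrac12\Delta u+f(t,x,u,|\nabla u|)=0,\qquad u(1,\cdot)=g,$$

*can be estimated at $(0,x_0)$ to root-mean-square error $\varepsilon$ with $C_{L,\delta}\,\varepsilon^{-2-\delta}$ evaluations of $f$ and $g$ and $C_{L,\delta}\,d\,\varepsilon^{-2-\delta}$ operations. This includes (1).*

*Proof.* Take $\varphi=|a|$, use (3), and absorb $\sqrt{\pi/2}$ into the Lipschitz constant. ∎

The nonlinearity need not be convex or differentiable. Three further choices satisfy (4).

* **Drifts.** For $|b(t,x)|\le1$, take $\varphi=|b|\operatorname{sgn}\langle b,G\rangle\,a$. Then $m=\sqrt{2/\pi}\,\langle b,p\rangle$.
* **Ellipsoidal control sets.** Let $\|A(t,x)\|_{\rm op}\le1$, and let $\xi,\xi'\sim\gamma$ be independent. Take $G_{1,2}=A^\top\xi\pm(I-A^\top A)^{1/2}\xi'$ and $\varphi=|a_1+a_2|/2$. Then $m=\sqrt{2/\pi}\,|Ap|$.
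* **Condition (2).** Put $\alpha_i=L_i/\sum_jL_j$, and let $\varphi\in\mathbb R^d$ have coordinates $\sqrt{\alpha_i}\operatorname{sgn}\langle e_i,G\rangle\,a$. Then $m=\sqrt{2/\pi}\,(\sqrt{\alpha_i}\,p_i)_{i\le d}$. By Cauchy–Schwarz, any $f$ satisfying (2) is a function of $m$ with Lipschitz constant $\sqrt{\pi/2}\sum_jL_j$.

A fixed number of these statistics can be concatenated, at the cost of constant factors in $K$ and $L$. Appending the last one with $\alpha_i=1/d$, and replacing $\varepsilon$ by a constant multiple of $\varepsilon/\sqrt d$, gives the full gradient $p(0,x_0)$. It is obtained to Euclidean error $\varepsilon B$ with $O((d/\varepsilon^2)^{1+\delta})$ oracle calls. Thus the dimension is paid for only once.

### 5.2 Guidance under a speed limit

The computed values can drive the two-candidate selection itself. Consider (1), put $c=L\sqrt{\pi/2}$, and choose $h$ with $1/h\in\mathbb N$ and $c\sqrt h\le1$. Let $t_k=kh$ and $X_0=x_0$.

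At step $k$, draw $Z_k\sim\gamma$ and form the candidates $X_k\pm\sqrt hZ_k$. Evaluate each by an independent call to $V_n'(t_{k+1},\cdot)$, or by $g$ at the last step. Move to the candidate with the larger estimate with probability $(1+c\sqrt h)/2$, and to the other one otherwise. Break ties fairly.

**Theorem 5 (Dimension-free guided trajectories).** *Let $\|g\|_1\le B$ and $\varepsilon\in(0,1)$. There are $h,M,n$, depending only on $\varepsilon$ and $L$, such that*

$$|\mathbb E\,g(X_{1/h})-u(0,x_0)|\le\varepsilon B.$$

*Given the past, each increment has mean of norm at most $Lh$ and second-moment matrix $hI_d$. One trajectory uses at most $C_L\,\varepsilon^{-11}$ evaluations of $g$.*

The proof is in Appendix E. We have not optimized the exponent.

## 6 Conclusion

Semilinear heat equations with a Lipschitz dependence on $|\nabla u|$ can be solved at nearly the Monte Carlo rate in every dimension. Centered candidates make this possible by replacing the gradient with a scalar contrast. Theorem 1 rules out a dimension-free bound for arbitrary Euclidean-Lipschitz Hamiltonians. Whether all such Hamiltonians admit a bound polynomial in $d$ and $1/\varepsilon$ is not settled here.

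## Reproducibility Statement

All results are theoretical and are proved in the text or the appendices. No numerical experiments are reported.

## References

1. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
2. A. De, E. Mossel, J. Neeman. Is your function low-dimensional? *COLT*, 2019.
3. L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
4. W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.
5. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
6. S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.
7. P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2019.
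8. M. Hutzenthaler, A. Jentzen, T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.*, 2022.
9. M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A*, 2020.
10. M. Hutzenthaler, T. Kruse. Multilevel Picard approximations of high-dimensional semilinear parabolic differential equations with gradient-dependent nonlinearities. *SIAM J. Numer. Anal.*, 2020.
11. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
12. S. Livingstone, G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B*, 2022.
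13. K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. *SIAM J. Comput.*, 2010.
14. Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
15. A. Neufeld, T. A. Nguyen, S. Wu. Multilevel Picard approximations overcome the curse of dimensionality in the numerical approximation of general semilinear PDEs with gradient-dependent nonlinearities. *J. Complexity*, 2025.
16. E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
17. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
18. M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Dtsch. Math.-Ver.*, 1914.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
20. X. Warin. Variations on branching methods for non linear PDEs. arXiv preprint, 2017.
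21. Y. Zhu, C. Wang, M. Chen, Y. Lu. Stein guidance without gradients: discretization uniform diffusion inference time scaling beyond particle SMC. arXiv preprint, November 2026.

## AI Use Disclosure

This manuscript, including its proofs, was written by an AI system.

---

**Reading the appendices.** Appendix A places the result among earlier work. Appendix B analyzes the contrast, and Appendix C uses it to prove Theorem 3. Appendices D and E prove Theorems 1 and 5.

## A Related Work and Scope

The closest result is [8], which treats the heat operator with Lipschitz terminal data under condition (2). An earlier analysis [10] assumes smooth solutions, and [15] allows variable drift and diffusion coefficients under a condition of type (2). Branching representations [7] treat polynomial nonlinearities under smallness conditions on the horizon or the nonlinearity. The telescoping structure of Algorithm 2 comes from MLP [4, 9] and multilevel Monte Carlo [5, 6].

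From [21] we take the replacement of gradients by selection between centered candidates, the use of dependent pools with correct Gaussian marginals, and their Hermite analysis. We do not use its Metropolis–Hastings correction. Two-point Gaussian differences also appear in derivative-free optimization [14] and in branching schemes [20]. Biased signs generate drift in the Barker proposal [12], and Gaussian projections are a standard sketch of the Euclidean norm [11].

Lemma 2 combines known devices. Approximating the projection onto the first Hermite degree by a signed mixture of noise operators is the method behind Pisier's $K$-convexity bound [17]. Correlated queries give dimension-free estimates of first-degree Hermite information in property testing [2, 13]. The contribution here is to close a nonlinear fixed-point iteration on these scalar estimates and to retain the exponent $2+\delta$.

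The diffusion is standard Brownian motion, so our result does not subsume the variable-coefficient results of [15]. The constants grow very quickly with $L$ and $1/\delta$, and we make no claim of practical efficiency.

## B Centered Contrasts and Their Hermite Spectrum

We use two classical facts. First, let $w=\sum_{\ell\ge0}w_\ell$ be the orthogonal decomposition of $w\in L^2(\gamma)$ by Hermite degree. Then $w_1(z)=\langle z,\mathbb E[Zw(Z)]\rangle$, and for $|\rho|\le1$,

$$\mathbb E\,w\big(\rho z+\sqrt{1-\rho^2}\,Z\big)=\sum_{\ell\ge0}\rho^\ell w_\ell(z) \tag{8}$$

in $L^2(\gamma)$ [19, Chapter 11]. Second, the Riesz interpolation formula [18] states that every trigonometric polynomial $\phi$ of degree at most $N$ satisfies

$$\phi'(0)=\frac1{4N}\sum_{j=1}^{2N}\frac{(-1)^{j+1}\phi(\vartheta_j)}{\sin^2(\vartheta_j/2)}=N\sum_{j=1}^{2N}(-1)^{j+1}\pi_j\,\phi(\vartheta_j). \tag{9}$$

*Proof of Lemma 2.* Apply (9) to $\phi(\vartheta)=\sin N\vartheta$. Since $\sin N\vartheta_j=(-1)^{j+1}$, we get $\sum_j\pi_j=1$.

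Given $J$, each query point is standard Gaussian. The triangle inequality therefore gives $\|C_Nw\|_{L^2}\le2N\|w\|_\gamma$.

By (8),

$$\mathbb E[C_Nw\mid G]=\sum_{\ell\text{ odd}}\chi_\ell\,w_\ell(G),\qquad \chi_\ell=2N\sum_j(-1)^{j+1}\pi_j\rho_j^\ell.$$

For $\ell\le N$, apply (9) to $\phi=(\tfrac12\sin\vartheta)^\ell$. This gives $\chi_1=1$ and $\chi_\ell=0$ for $1<\ell\le N$. For $\ell>N$, we have $|\chi_\ell|\le2N2^{-\ell}\le N2^{-N}$. Orthogonality of the $w_\ell$ gives the second bound. ∎

## C Error Bounds for the Multilevel Recursion

### C.1 One time integration

For $\lambda\ge1$, define the weighted norms

$$[\xi]=\sup_{t<1}e^{-\lambda\tau}\|\xi\|_t,\qquad [D]_*=\sup_{t<1}e^{-\lambda\tau}\sqrt\tau\,\|D\|_t.$$

For a function $w$ and a time $s\in(t,1]$, put

$$\mathcal T_sw(t,x,G)=\big(P_{s-t}w(x),\ \sqrt\tau\,\langle G,\nabla P_{s-t}w(x)\rangle\big),\qquad \mathcal KD=\int_t^1\mathcal T_sD(s)\,ds.$$

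Equation (6) becomes $y=\mathcal T_1g+\mathcal KF$.

Let $h=s-t$. Bessel's inequality for the orthonormal functions $1,Z_1,\dots,Z_d$ gives $(P_hw)^2+h|\nabla P_hw|^2\le P_h(w^2)$. Since $\tau\ge h$,

$$\|\mathcal T_sw\|_t\le\sqrt{\tau/h}\,\|w\|_s. \tag{10}$$

Now let $\Pi$ be a probe of order $N$, at time $s$, of a randomized function $D$ with pointwise mean $\bar D$. Under the law defining $\|\cdot\|_t$, each of $X^0,X^+,X^-$ has law $N(x_0,sI_d)$. This gives the first bound below. For the second, apply Lemma 2 to $z\mapsto\bar D(x+\sqrt hz)$, integrate over $x$, and use $\|\bar D\|_s\le\|D\|_s$:

$$\|\Pi\|_t^2\le5N^2\,\frac\tau h\,\|D\|_s^2,\qquad \big\|\mathbb E[\Pi\mid X,G]-\mathcal T_s\bar D\big\|_t\le N2^{-N}\sqrt{\tau/h}\,\|D\|_s. \tag{11}$$

The first component of $\Pi$ has no bias, because $X^0$ does not depend on $G$.

**Lemma 6 (Running samples).** *Let $R$ be a running sample of order $N$ of a randomized function $D$. Then*

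$$[\mathcal K\bar D]\le4\lambda^{-1/2}[D]_*,\qquad [R]\le8N\lambda^{-1/4}[D]_*,$$

$$\big[\mathbb E[R\mid X,G]-\mathcal K\bar D\big]\le4N2^{-N}\lambda^{-1/2}[D]_*.$$

*Proof.* Splitting the integral at $\tau/2$ gives

$$\sq{}\!\sqrt\tau\int_0^\tau\frac{e^{-\lambda h}\,dh}{\sqrt{h(\tau-h)}}\le\sqrt{2\pi/\lambda}+2\sqrt\tau\,e^{-\lambda\tau/2}\le4\lambda^{-1/2}. \tag{12}$$

By definition, $\|D\|_{t+h}\le[D]_*\,e^{\lambda(\tau-h)}/\sqrt{\tau-h}$. The two bounds involving $\mathcal K$ follow from Minkowski's inequality, (10), (11) and (12).

For the second moment, use $1/\varrho_t(t+h)=\pi\sqrt{h(\tau-h)}$ and (11):

$$\|R\|_t^2\le5\pi N^2[D]_*^2\,e^{2\lambda\tau}\,\tau\int_0^\tau\frac{e^{-2\lambda h}\,dh}{\sqrt{h(\tau-h)}}\le20\pi N^2[D]_*^2\,e^{2\lambda\tau}\lambda^{-1/2}.$$

Finally, $20\pi<64$. ∎

**Lemma 7 (The mild solution).** *Under Assumption 1, equation (6) has a unique solution with $\sup_t\|y\|_t<\infty$. If $\sqrt\lambda\ge8(1+L)$, then $[y]\le3B$.*

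*Proof.* Consider jointly measurable pairs $(u,p)$, identified when they agree $N(x_0,tI_d)$-almost everywhere for every $t$. Since $\|y\|_t^2=\|u\|_t^2+\tau\|p\|_t^2$, the pairs with $[y]<\infty$ form a Banach space.

The statistic $m$ is $1$-Lipschitz and vanishes at zero. Hence two pairs satisfy $[F-\tilde F]_*\le L[y-\tilde y]$, and $[F]_*\le B+L[y]$. By Lemma 6, the right side of (6) is a contraction with ratio $4L/\sqrt\lambda\le1/2$. Its fixed point satisfies

$$[y]\le B+4\lambda^{-1/2}(B+L[y])\le\tfrac32B+\tfrac12[y].\qquad∎$$

### C.2 The two error recursions

Write

$$a_l=[Y_l-y],\qquad b_l=[V_l-v],\qquad \beta_l=[F_l-F]_*,\qquad q=2/\sqrt M\le\tfrac12.$$

The Lipschitz bound on $f$ gives

$$\beta_l\le Lb_l\quad(l\ge0),\qquad \beta_{-1}\le B+La_0. \tag{13}$$

In both recursions we use the following fact. The average of $M^j$ conditionally i.i.d. samples differs from its conditional mean, in $L^2$, by at most $M^{-j/2}=(q/2)^j$ times the $L^2$ norm of one sample. This holds for vectors of any dimension.

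**From $Y$ to $V$.** By (4), $\Psi(0)=0$ and

$$|\Psi(y_1,\dots,y_K)-\Psi(\tilde y_1,\dots,\tilde y_K)|^2\le\frac1K\sum_i|y_i-\tilde y_i|^2.$$

Given $X$, each $G_i$ is standard Gaussian. Therefore $\Psi((Y_l)_i)$ is within $\|Y_l-y\|_t$ in $L^2$ of $\Psi((y)_i)$, evaluated on the same pool. In particular, one level-$l$ sample has norm at most $\|Y_l-y\|_t+\|Y_{l-1}-y\|_t$.

The conditional means given $X$ telescope to $\mathbb E[\Psi((Y_n)_i)\mid X]$, which is within $\|Y_n-y\|_t$ of $v$. Hence, for $n\ge0$,

$$b_n\le a_n+\sum_{l=1}^n(q/2)^{n-l}(a_l+a_{l-1}). \tag{14}$$

**From $F$ to $Y$.** Condition on $(X,G)$. For $N=\kappa j$ with $j\ge1$, we have $N\ge4$, and so

$$N2^{-N}\le2^{-N/2}=(q/2)^j.$$

By (11), the average of the terminal probes differs from $\mathcal T_1g$ by at most

$$(\sqrt5\,\kappa n+1)B(q/2)^n\le4\kappa nB(q/2)^n.$$

Next, $[F_l-F_{l-1}]_*\le\beta_l+\beta_{l-1}$. Put $j=n-l$. By Lemma 6, the level-$l$ average differs from $\mathcal K(\bar F_l-\bar F_{l-1})$, in the norm $[\,\cdot\,]$, by at most

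$$(8\kappa j\lambda^{-1/4}+4\lambda^{-1/2})(q/2)^j(\beta_l+\beta_{l-1})\le9\kappa j\lambda^{-1/4}(q/2)^j(\beta_l+\beta_{l-1}).$$

These exact terms telescope to $\mathcal K\bar F_{n-1}$, which is within $4\lambda^{-1/2}\beta_{n-1}$ of $\mathcal KF$. Thus, for $n\ge1$,

$$a_n\le4\kappa nB(q/2)^n+\lambda^{-1/4}\Big(4\beta_{n-1}+9\kappa\sum_{l=0}^{n-1}(n-l)(q/2)^{n-l}(\beta_l+\beta_{l-1})\Big). \tag{15}$$

### C.3 Proof of Theorem 3

**Error.** Set $\lambda=(74\kappa M(1+L))^4$ and $A=4\kappa B$. We prove by induction that $a_n\le Aq^n$. The induction also supplies the square integrability used in Section C.2. Lemma 7 gives $a_0=[y]\le3B\le A$.

Suppose the claim holds below $n$. For $0\le l<n$, inequality (14) gives

$$b_l\le Aq^l\big(1+2(1+q^{-1})\big)\le4Aq^{l-1}. \tag{16}$$

By (13), $\beta_l\le4(1+L)Aq^{l-1}$ for $-1\le l<n$. Insert this into (15), and use $n2^{-n}\le\frac12$ and $\sum_{j\ge1}j2^{-j}=2$:

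$$a_n\le\tfrac12Aq^n+\lambda^{-1/4}(1+L)(16+144\kappa)Aq^{n-2}.$$

Since $16\le4\kappa$ and $q^{-2}=M/4$, the last term is at most

$$37\kappa M(1+L)\lambda^{-1/4}Aq^n=\tfrac12Aq^n.$$

This completes the induction. Now (16) holds at every level, so

$$\sup_t\|V_n-v\|_t\le16\kappa e^\lambda q^{n-1}B. \tag{17}$$

**Cost.** Let $c_n$ and $\bar c_n$ count the oracle calls in $Y_n$ and $V_n$, with $c_0=\bar c_0=\bar c_{-1}=0$. The algorithm gives

$$\bar c_n\le\sum_{l=1}^nM^{n-l}(Kc_l+Kc_{l-1}+3),\qquad c_n\le3M^n+3\sum_{l=0}^{n-1}M^{n-l}(\bar c_l+\bar c_{l-1}+2).$$

Put $\Gamma=135K$, and suppose $c_l\le(\Gamma M)^l$ for $l<n$. The first inequality gives $\bar c_l\le10K(\Gamma M)^l$ for $l<n$. The second then gives

$$c_n\le M^n(3+132K\Gamma^{n-1})\le(\Gamma M)^n.$$

Hence $\bar c_n\le10K(\Gamma M)^n$ for all $n$.

**Parameters.** Choose the least integer $\kappa\ge4$ with $\kappa\delta/2\ge2+\delta+\log_2\Gamma$. Then $\Gamma M\le q^{-2-\delta}$. Let $n$ be the least positive integer for which the right side of (17) is at most $\varepsilon B$. Minimality gives $q^{-n}\le16\kappa e^\lambda q^{-2}/\varepsilon$. Therefore

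$$\bar c_n\le10Kq^{-n(2+\delta)}\le C\varepsilon^{-2-\delta}.$$

Each oracle call is accompanied by $O(K(d+r))$ other operations. The time $S$ is drawn as $t+\tau\sin^2(\pi U/2)$ with $U$ uniform on $(0,1)$. The index $J$ is drawn in constant time from alias tables of total size $O(\kappa n^2)$. ∎

## D A Linear Lower Bound for General Hamiltonians

*Proof of Theorem 1.* Let $Q=\lfloor d/40\rfloor$ and $\mathcal N=\lceil e^{d/16}\rceil$. Let $\sigma$ be the uniform law on the unit sphere.

**A set of directions that looks uniform.** Let $\mathcal A$ be the class of intersections of $Q$ sets, each of the form $\{\omega:\langle\omega,x\rangle\ge0\}$ or the complement of such a set. These halfspaces have VC dimension at most $d$. By Sauer's lemma, the number $s$ of traces of $\mathcal A$ on $\mathcal N$ points is at most $(2(\mathcal N+1)^d)^Q=e^{O(d^3)}$.

Let $\nu$ be the empirical law of $\mathcal N$ independent draws $\omega_i\sim\sigma$. The Vapnik–Chervonenkis inequality [3, Theorem 12.5] states that

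$$\Pr\Big(\sup_{E\in\mathcal A}|\nu(E)-\sigma(E)|>\eta\Big)\le8s\,e^{-\mathcal N\eta^2/32}.$$

Take $\eta=2^{-Q}/10$. Then $\mathcal N\eta^2\ge e^{d/40}/100$, so the right side is below one for large $d$. Fix directions for which the supremum is at most $\eta$, and define

$$H(p)=\max_i|\langle\omega_i,p\rangle|.$$

This function is convex and $1$-Lipschitz.

**The instances.** For a unit vector $\omega$, let $g_\omega(x)=1$ if $\langle\omega,x\rangle\ge0$, and $g_\omega(x)=-1$ otherwise. With $\Phi$ the normal distribution function, set

$$u_\omega(t,x)=2\Phi\Big(\frac{\langle\omega,x\rangle+H(\omega)\tau}{\sqrt\tau}\Big)-1.$$

Its gradient is a nonnegative multiple of $\omega$, and direct differentiation shows that it solves the equation. It is bounded, has gradient $O(\tau^{-1/2})$, and tends to $g_\omega$ almost everywhere. Duhamel's formula therefore identifies it as the mild solution.

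Under $\nu$, we have $H(\omega)=1$. The spherical cap bound $\sigma(\langle\omega,\omega_i\rangle>\frac12)\le e^{-d/8}$ [1] gives

$$\sigma(H>\tfrac12)\le2\mathcal Ne^{-d/8}\le0.1$$

for large $d$. The values of $u_\omega(0,0)$ in the cases $H=1$ and $H\le\frac12$ differ by at least $2(\Phi(1)-\Phi(\frac12))>0.29$.

**Indistinguishability.** Fix the algorithm's randomness, and pad it to exactly $Q$ queries. Its answer sequences partition the sphere into at most $2^Q$ members of $\mathcal A$. Let $E$ be the set of $\omega$ on which its output is at least $\Phi(1)+\Phi(\frac12)-1$. Then $|\nu(E)-\sigma(E)|\le0.1$.

Under the mixture $(\nu+\sigma)/2$, the error is at least $0.145$ with probability at least

$$\tfrac12\big(\nu(E^c)+\sigma(E)-0.1\big)\ge0.4.$$

The mean squared error under this mixture is at least $0.4\cdot0.145^2>0.09^2$. Average over the algorithm's randomness and choose an $\omega$ whose error is at least the mixture average. ∎

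## E Guided Trajectories

*Proof of Theorem 5.* Below, $C$ denotes constants that depend only on $L$. Here $F=L|p|$, and Lemma 7 gives $\|F\|_s\le CB/\sqrt{1-s}$. Write $u_k=u(t_k,\cdot)$, with $u_{1/h}=g$. By Theorem 3, we may take the value estimates to have error at most $h^{3/4}B$ in every norm $\|\cdot\|_t$.

**The transition law.** At $X_k=x$, let $\hat u^\pm$ be the two estimates. Put

$$\zeta=\operatorname{sgn}(\hat u^+-\hat u^-),\qquad \bar\zeta(z)=\mathbb E[\zeta\mid Z_k=z],$$

with $\operatorname{sgn}0=0$. By symmetry, $\bar\zeta$ is odd. The normalized increment $(X_{k+1}-x)/\sqrt h$ therefore has density $1+c\sqrt h\,\bar\zeta$ with respect to $\gamma$.

Oddness shows that the increment has second-moment matrix $hI_d$. Its mean in a unit direction $e$ is

$$ch\,\mathbb E[\bar\zeta(Z)\langle e,Z\rangle]\le ch\sqrt{2/\pi}=Lh.$$

The likelihood ratio of the chain with respect to the Gaussian random walk has second moment at most $(1+c^2h)^{1/h}\le e^{c^2}$. By Cauchy–Schwarz, every measurable $\phi$ satisfies

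$$\mathbb E|\phi(X_k)|\le e^{c^2/2}\|\phi\|_{t_k}. \tag{18}$$

**The gain from selection.** Let $w(z)=u_{k+1}(x+\sqrt hz)$. Write $w^{\rm o}$ for its odd part, and define

$$r_k(x)=\|w-w_0-w_1\|_\gamma,\qquad \hat w=\tfrac12(\hat u^+-\hat u^-),\qquad \epsilon_k(x)=\mathbb E|\hat w-w^{\rm o}(Z_k)|.$$

Since both candidates have Gaussian marginals, $\|\epsilon_k\|_{t_k}\le h^{3/4}B$. The transition law gives

$$\mathbb E[u_{k+1}(X_{k+1})\mid X_k=x]=w_0+c\sqrt h\,\mathbb E[\zeta w^{\rm o}(Z_k)].$$

We have $0\le|w^{\rm o}|-\zeta w^{\rm o}\le2|\hat w-w^{\rm o}|$. Also $\|w^{\rm o}-w_1\|_\gamma\le r_k$ and $\mathbb E|w_1|=\sqrt{2/\pi}\,\|w_1\|_\gamma$. Hence

$$\Big|\mathbb E[u_{k+1}(X_{k+1})\mid X_k=x]-w_0-L\sqrt h\,\|w_1\|_\gamma\Big|\le c\sqrt h\,(r_k+2\epsilon_k). \tag{19}$$

**The gain in the equation.** By the semigroup property, (6) holds on $[t_k,t_{k+1}]$ with terminal value $u_{k+1}$. Let $W$ be a standard Brownian motion, and put $\psi_s=\nabla P_{h-s}u_{k+1}(x+W_s)$.

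Itô's isometry gives $\int_0^h\mathbb E|\psi_s|^2ds=\operatorname{Var}_\gamma w$. Also $|\mathbb E\psi_s|=\|w_1\|_\gamma/\sqrt h$. Jensen's inequality and Cauchy–Schwarz yield

$$\sqrt h\,\|w_1\|_\gamma\le\int_0^h\mathbb E|\psi_s|\,ds\le\sqrt h\,(\|w_1\|_\gamma+r_k).$$

The difference between $p(t_k+s,x+W_s)$ and $\psi_s$ is the integral term in (6). Therefore

$$\big|u_k(x)-w_0-L\sqrt h\,\|w_1\|_\gamma\big|\le L\sqrt h\,r_k+L\tilde r_k, \tag{20}$$

where, by Minkowski's and Bessel's inequalities,

$$\|\tilde r_k\|_{t_k}\le\int_{t_k}^{t_{k+1}}\!\!\int_s^{t_{k+1}}\frac{\|F\|_{s'}}{\sqrt{s'-s}}\,ds'\,ds\le2\sqrt h\int_{t_k}^{t_{k+1}}\|F\|_{s'}\,ds'.$$

In particular, $\sum_k\|\tilde r_k\|_{t_k}\le CB\sqrt h$.

**Higher Hermite degrees.** Apply (8) with $\rho^2=h/(a+h)$. The part of $z\mapsto P_a\phi(x+\sqrt hz)$ of degree at least two then has norm at most $\rho^2(P_{a+h}\phi^2(x))^{1/2}$.

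Use this in formula (6) for $u_{k+1}$, and write $\tau_k=1-t_k$. Since $\alpha\le\alpha^{3/4}$ on $[0,1]$,

$$\|r_k\|_{t_k}\le\frac h{\tau_k}B+CB\int_{t_{k+1}}^1\Big(\frac h{s-t_k}\Big)^{3/4}\frac{ds}{\sqrt{1-s}}\le CB\Big(\frac h{\tau_k}\Big)^{3/4}.$$

Thus

$$\sqrt h\sum_k\|r_k\|_{t_k}\le CB\sqrt h\sum_{j=1}^{1/h}j^{-3/4}\le CBh^{1/4}.$$

The estimation errors satisfy $\sqrt h\sum_k\|\epsilon_k\|_{t_k}\le Bh^{1/4}$.

**Summation.** Compare (19) with (20), take expectations using (18), and telescope over $k$. This gives

$$|\mathbb E\,g(X_{1/h})-u(0,x_0)|\le CBh^{1/4}.$$

Choose $h$ to be a sufficiently small multiple of $\varepsilon^4$. The trajectory uses $2/h$ value estimates. By Theorem 3 with $\delta=1/3$, each costs at most $C(h^{3/4})^{-7/3}=Ch^{-7/4}$ evaluations. The total is at most $Ch^{-11/4}\le C\varepsilon^{-11}$. ∎
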